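# A Short Proof that Counterfactual Regret Minimization Eliminates Iteratively Dominated Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside two-player zero-sum games, Counterfactual Regret Minimization (CFR) need not approach a Nash equilibrium. Gibson (2013) showed that regret matching and CFR still discard iteratively strictly dominated play. His proofs use separate inductive estimates for normal-form strategies, extensive-form actions, and extensive-form strategies. We derive all three theorems from one short argument: an action or strategy whose regrets are nonnegative infinitely often is an exact best reply to a limit of the empirical distribution of play. We also clarify Gibson's hypothesis that information sets rarely lack a positive regret. It is unnecessary for the usual version of CFR, which plays uniformly in that event. If play in that event is arbitrary, the hypothesis cannot be dropped, even from the two clauses originally stated without it.

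## 1. Introduction

Counterfactual Regret Minimization (CFR) [1] computes strategies for extensive-form games by running regret matching [2] at every information set. In a two-player zero-sum game, vanishing average regret forces the average profile toward equilibrium. In other games, vanishing regret alone does not even exclude strictly dominated play [3].

Gibson [4] (see also [5]) proved that CFR does exclude such play, under two conditions. The first is that iterations at which some information set has no positive regret are rare. The second, needed only for dominated actions, is that the opponents reach the relevant information sets often enough. His proofs follow the order of elimination. At each stage, they extract a domination margin and show that the resulting linear loss outweighs the errors left by earlier stages. We know of no other proof of the extensive-form results.

This paper makes three contributions. Firstly, we replace these estimates with a single limit argument that covers actions and strategies together. Secondly, we obtain the normal-form theorem as a special case. Thirdly, we remove the first condition for standard CFR, where elimination then takes finitely many iterations, and we show by example that it cannot be removed in general. The proofs rely on no outside results about CFR or regret.

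Sections 2 and 3 fix notation and discuss earlier work, and Section 4 puts actions and strategies on a common footing. Section 5 states the results with proof sketches, and Section 6 concludes. Appendix A contains the complete proofs.

## 2. Games

### 2.1. Normal and Extensive Forms

Consider a finite **extensive-form game** with chance, any number of players, and arbitrary utilities $u_i$. Player $i$ has information sets $I\in\mathcal I_i$ with action sets $A(I)$. A **move** is a pair $(I,a)$ with $a\in A(I)$. We assume **perfect recall**: all histories in $I\in\mathcal I_i$ are preceded by the same sequence of moves of player $i$. Thus $\mathcal I_i$ is a forest, and no play meets an information set twice. Write $J\succeq I$ if $J$ is $I$ or a descendant of $I$ in this forest. A **normal-form game** is the case in which each player acts once, at a single information set.

A **strategy** assigns a distribution on $A(I)$ to each of its player's information sets, and a **profile** $\sigma=(\sigma_i,\sigma_{-i})$ lists one strategy per player. For a strategy $\tau$ of player $i$, let $\pi_i^\tau(J)$ be the product of the probabilities of $i$'s moves preceding $J$. For $J\succeq I$, let $\pi_i^\tau(I,J)$ be the part of this product from $I$ onward. Let $\pi_{-i}^\sigma(h)$ be the product of the opponents' and chance's probabilities along a history $h$. The **opponent reach** and the **counterfactual value** of $I\in\mathcal I_i$ are

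$$
w(I,\sigma)=\sum_{h\in I}\pi_{-i}^\sigma(h),\qquad
v_i(I,\sigma)=\sum_{h\in I}\pi_{-i}^\sigma(h)\,u_i(\sigma\mid h),
$$

where $u_i(\sigma\mid h)$ is the expected utility of following $\sigma$ from $h$.

A **pure profile** $s$ selects one action $s(I)$ at every information set. Drawing these actions independently from $\sigma$ gives $s$ the probability $\sigma[s]=\prod_I\sigma(I,s(I))$. The **support** $\operatorname{supp}(\tau)$ consists of the pure strategies drawn with positive probability from $\tau$ in this way. If $f$ is affine in each distribution $\sigma(I,\cdot)$ separately, as $w$ and $v_i$ are, then

$$
f(\sigma)=\sum_s\sigma[s]\,f(s). \tag{1}
$$

### 2.2. Solution Concepts

We only need to test domination at pure profiles.

**Definition 1.** A strategy $\tau$ of player $i$ is **strictly dominated on** a set $S$ of pure profiles if some strategy $\tau'$ satisfies $u_i(\tau',s_{-i})>u_i(\tau,s_{-i})$ for all $s\in S$.

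Iterated domination, in which $S$ shrinks after each removal, is defined in Section 4.

## 3. Regret Minimization

### 3.1. Regret Matching and CFR

Let $\sigma_{I\to a}$ be $\sigma$ modified to choose $a$ at $I\in\mathcal I_i$. For a sequence of profiles $\sigma^1,\sigma^2,\dots$, the **counterfactual regret** and its cumulative version are

$$
r(I,a;\sigma)=v_i(I,\sigma_{I\to a})-v_i(I,\sigma),\qquad
R^T(I,a)=\sum_{t=1}^T r(I,a;\sigma^t).
$$

Equation (1) applies to $r$ as well. In a normal-form game these are the ordinary external regrets, and we write $R_i^T(a)$.

**CFR** takes $\sigma^{T+1}(I,\cdot)$ proportional to the positive part $R^{T,+}(I,\cdot)$. When that vector is zero, as it is for $T=0$, CFR plays a **default** distribution. Following [4], we allow the default to be arbitrary. We call it **fixed** if it does not depend on the iteration. The usual uniform default is fixed. Let $x^T$ count the iterations $1\le t\le T$ at which $R^{t,+}(I,\cdot)=0$ for some $I$.

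The **average profile** $\bar\sigma^T$ is obtained by normalizing $c^T(I,a)=\sum_{t\le T}\pi_i^{\sigma^t}(I)\sigma^t(I,a)$ at each $I$. It is arbitrary where these weights all vanish.

### 3.2. Other Results on Learning and Domination

Apart from [4], the closest work is that of Viossat and Zapechelnyuk [3]. They observe that an action with positive regret is an approximate best reply to empirical play. For two-player normal-form games and a constant default action, they deduce elimination of dominated strategies through perturbed differential inclusions. Earlier, Milgrom and Roberts [6] connected adaptive learning with iterated domination. The principle that a set of mutual best replies survives elimination is familiar from the work of Bernheim [7] and Pearce [8]. Our proof combines these ideas and applies them to counterfactual values.

Our two lemmas are largely standard. Lemma 1 is the regret decomposition of [1], in the exact form used in [4]. We prove it by telescoping, as in the performance difference lemma [9] and in Bai et al. [10, Lemma E.1]. Lemma 2 contains the classical bound for regret matching [2, 11] and the known persistence of positive regret [12, Proposition 4.3], [13, Lemma 2].

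More recently, Ganzfried [14] has studied algorithms for detecting dominated actions. He also passes to pure opponent strategies by linearity, but for the purpose of building a linear program.

## 4. Dominated Actions

The following is Gibson's notion of a dominated action, again tested only at pure profiles.

**Definition 2.** An action $a$ at $I\in\mathcal I_i$ is **strictly dominated on** $S$ if some strategy $\tau'$ satisfies $v_i(I,(\tau',s_{-i}))>v_i(I,s_{I\to a})$ for all $s\in S$ with $w(I,s)>0$.

Both values are zero when $w(I,s)=0$.

To treat actions and strategies together, we represent each by a set of moves. For an action $a$ at $I$ and a strategy $\tau$ of player $i$, put

$$
M(a)=\{(I,a)\},\qquad
M(\tau)=\{(J,b): J\in\mathcal I_i,\ \pi_i^\tau(J)\tau(J,b)>0\}.
$$

A profile **plays** an action or strategy $d$ if it gives positive probability to every move in $M(d)$.

**Definition 3.** An **elimination sequence** is a list $d_1,\dots,d_m$ of actions or strategies in which each $d_\ell$ is strictly dominated on the set $S_\ell$ of pure profiles that play none of $d_1,\dots,d_{\ell-1}$.

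Every iteratively strictly dominated action or strategy in the sense of [4] ends such a sequence, namely the list of removals leading to it. Indeed, every profile in $S_\ell$ is still available after the first $\ell-1$ removals.

## 5. Theoretical Analysis

We begin with the three results to be proved, which correspond to Theorems 2, 3, and 4 of [4].

**Theorem 1.** *In a normal-form game, suppose that every player minimizes regret, so that $\limsup_T R_i^T(a)/T\le0$ for all $i$ and $a$. Suppose also that $\sigma_i^{T+1}(a)=0$ whenever $R_i^T(a)<0$ and $R_i^T(a)<\max_bR_i^T(b)$. If $\tau$ is an iteratively strictly dominated strategy of player $i$, then $\operatorname{supp}(\tau)\not\subseteq\operatorname{supp}(\sigma_i^T)$ for all large $T$.*

**Theorem 2.** *Run CFR, and assume that $x^T/T\to0$ or that the default is fixed. Let $a_1,\dots,a_m=a$ be an elimination sequence of actions at $I_1,\dots,I_m=I$, where $I\in\mathcal I_i$. Suppose that for each $\ell$ there are $\delta_\ell,\gamma_\ell>0$ such that, for all large $T$, at least $\gamma_\ell T$ of the first $T$ iterations have $w(I_\ell,\sigma^t)\ge\delta_\ell$. Then*

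- *(i) $R^T(I,a)<0$ for all large $T$;*
- *(ii) the number of $t\le T$ with $\sigma^t(I,a)>0$ is $o(T)$;*
- *(iii) $\pi_i^{\bar\sigma^T}(I)\,\bar\sigma^T(I,a)\to0$.*

**Theorem 3.** *Run CFR, and assume that $x^T/T\to0$ or that the default is fixed. Let $\tau$ be an iteratively strictly dominated strategy of player $i$. Then*

- *(i) for every large $T$, some move $(I,a)$ with $\pi_i^\tau(I)\tau(I,a)>0$ has $R^T(I,a)<0$;*
- *(ii) the number of $t\le T$ with $\operatorname{supp}(\tau)\subseteq\operatorname{supp}(\sigma_i^t)$ is $o(T)$.*

We also prove two supplements to Theorems 2 and 3. With a fixed default, the counts in (ii) are bounded. If the domination requires no earlier removal, then (i) holds with no assumption on $x^T$ or on the default. Section 5.1 compares these hypotheses with the wording of [4].

All of this follows from one statement about arbitrary sequences of profiles. Call an action or strategy $d$ **blocked** if, for every large $T$, some move in $M(d)$ has $R^T<0$. Call iteration $t$ **exceptional** if $\sigma^t(I,a)>0>R^{t-1}(I,a)$ for some move. Among the first $T$ iterations, let $e^T$ count the exceptional ones, and let $y^T(d)$ count those at which $\sigma^t$ plays $d$. A sufficiently late iteration that plays a blocked $d$ is exceptional, so

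$$
d\text{ blocked}\quad\Longrightarrow\quad y^T(d)\le e^T+O(1). \tag{2}
$$

**Theorem 4.** *Let $d_1,\dots,d_m$ be an elimination sequence, and let $\sigma^1,\sigma^2,\dots$ be profiles such that*

- *(C1) $\limsup_T R^T(I,a)/T\le0$ for every move $(I,a)$;*
- *(C2) $e^T/T\to0$;*
- *(C3) $\liminf_T\frac1T\sum_{t\le T}w(I,\sigma^t)>0$ whenever some $d_\ell$ is an action at $I$.*

*Then every $d_\ell$ is blocked. If $m=1$, condition (C2) is not needed.*

**Proof Sketch.** Take the first $d_\ell$ that is not blocked, and pass to a limit of the empirical distribution of play along times at which its regrets are nonnegative. In the limit, no regret is positive and those of $d_\ell$ are zero, so $d_\ell$ is a best reply. The earlier terms are blocked, so the limit is supported on $S_\ell$. But $d_\ell$ is strictly dominated there. ∎

### 5.1. Remarks

The simplification comes from taking the limit before using domination. The appendix of [4] carries out three inductions on the number of removals. Each needs a uniform margin, a division of the iterations into classes, and a bound for each class. Here the iterations that play earlier terms have zero mass in the limit, and only the sign of one expectation remains to be checked. We retain two ingredients of [4], the regret decomposition and the regret matching bound, and prove each in a few lines.

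In [4], part (i) of each extensive-form theorem is printed without the hypothesis $x^T/T\to0$. The surrounding text assumes it, however, and both induction steps use it through part (ii). For a fixed default, Theorems 2 and 3 establish (i) exactly as printed. For an arbitrary default, the printed clause is false.

**Proposition 1.** *There is a three-player normal-form game and a run of CFR, starting from the uniform profile and using a varying default, in which an iteratively strictly dominated action has positive regret for all large $T$.*

**Proof Sketch.** Two players coordinate through their defaults. This earns one of them enough to play a dominated action every third iteration without ever having positive regret. The third player learns to exploit that action. ∎

In normal form, $w\equiv1$ and actions are pure strategies, so the example applies to both theorems.

## 6. Conclusion

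Iterated strict domination disappears under CFR because positive regrets grow sublinearly and moves with negative regret are avoided. One limit of the empirical distribution turns these two facts into all three of Gibson's elimination theorems. For CFR with the uniform default, no assumption on $x^T$ is needed and elimination from the current profile takes finite time. The limit argument gives no explicit bound on that time.

## Appendix A. Proofs of Technical Results

### A.1. The main argument

**Lemma 1.** *For every profile $\sigma$, strategy $\tau$ of player $i$, and $I\in\mathcal I_i$,*

$$
u_i(\tau,\sigma_{-i})-u_i(\sigma)=\sum_{J\in\mathcal I_i}\sum_{b\in A(J)}\pi_i^\tau(J)\,\tau(J,b)\,r(J,b;\sigma), \tag{3}
$$

$$
v_i(I,(\tau,\sigma_{-i}))-v_i(I,\sigma)=\sum_{J\succeq I}\sum_{b\in A(J)}\pi_i^\tau(I,J)\,\tau(J,b)\,r(J,b;\sigma). \tag{4}
$$

**Proof.** Change $\sigma_i$ into $\tau$ one information set at a time, ancestors first. When $J$ is changed, player $i$ already follows $\tau$ above $J$ and still follows $\sigma_i$ below $J$. The contribution to $u_i$ of plays through $J$ therefore changes from $\pi_i^\tau(J)v_i(J,\sigma)$ to $\pi_i^\tau(J)\sum_b\tau(J,b)v_i(J,\sigma_{J\to b})$. Other plays are unaffected. Summing these changes gives (3). In $v_i(I,\cdot)$, only the sets $J\succeq I$ matter and the factor $\pi_i^\tau(J)$ becomes $\pi_i^\tau(I,J)$, which gives (4). ∎

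**Proof of Theorem 4.** Suppose that $d_\ell$ is the first term that is not blocked. Then there are infinitely many $T$ at which $R^T\ge0$ on all of $M(d_\ell)$. There are finitely many pure profiles, so along a subsequence of these $T$ the distributions

$$
\mu^T(s)=\frac1T\sum_{t=1}^T\sigma^t[s]
$$

converge to a distribution $\mu$. Write $\mathbb E$ for expectation over $s\sim\mu$. By (1), $\mathbb E\,r(J,b;s)$ is the limit of $R^T(J,b)/T$ along the subsequence. Hence (C1) and the choice of times give

$$
\mathbb E\,r(J,b;s)\le0\ \text{ for every move, with equality on }M(d_\ell). \tag{5}
$$

If $s$ plays an earlier term $d_k$, then so does every $\sigma^t$ with $\sigma^t[s]>0$. Since $d_k$ is blocked, (2) and (C2) give $\mu^T(s)\le y^T(d_k)/T\to0$. Thus $\mu$ is supported on $S_\ell$. This is the only use of (C2), and it is vacuous when $\ell=1$.

Let $\tau'$ dominate $d_\ell$ on $S_\ell$. If $d_\ell$ is a strategy $\tau$ of player $i$, then (3) and (5) give

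$$
\mathbb E\,u_i(\tau',s_{-i})\le\mathbb E\,u_i(s)=\mathbb E\,u_i(\tau,s_{-i}),
$$

contradicting Definition 1. If $d_\ell$ is an action $a$ at $I\in\mathcal I_i$, then (4) and (5) give

$$
\mathbb E\,v_i(I,(\tau',s_{-i}))\le\mathbb E\,v_i(I,s)=\mathbb E\,v_i(I,s_{I\to a}).
$$

This contradicts Definition 2, because profiles with $w(I,s)=0$ contribute zero to each term, while $\mathbb E\,w(I,s)>0$ by (1) and (C3). ∎

### A.2. Checking the conditions

**Lemma 2.** *(a) CFR satisfies (C1) and $e^T\le x^T$. (b) CFR with a fixed default has $e^T=0$. (c) The algorithms of Theorem 1 have $e^T=0$.*

**Proof.** Fix $I$, and regard $\sigma^t$, $R^t$, and $r^t=R^t-R^{t-1}$ as vectors indexed by $A(I)$. The vectors $r^t$ are bounded, and $\sigma^t\cdot r^t=0$ by the definition of $r$.

(a) The vector $R^{T,+}$ is a multiple, possibly zero, of $\sigma^{T+1}$. It is therefore orthogonal to $r^{T+1}$, and in the Euclidean norm

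$$
\|R^{T+1,+}\|^2\le\|R^{T,+}+r^{T+1}\|^2=\|R^{T,+}\|^2+\|r^{T+1}\|^2.
$$

So $\|R^{T,+}\|=O(\sqrt T)$, which gives (C1). An exceptional iteration $t$ has $t\ge2$ and uses a default, so $t-1$ is counted by $x^T$.

(b) The same orthogonality gives $R^{T,+}\cdot R^{T+1}=\|R^{T,+}\|^2$. Thus, for any default, once $I$ has a positive regret it always has one. If the fixed default $q$ is used at iteration $T+1$, it was therefore used at all earlier iterations, and $q\cdot R^T=0$. Since $R^T\le0$, it follows that $R^T$ vanishes wherever $q$ is positive.

(c) Suppose that $\max_bR^T(b)\ge0$, as is true for $T=0$. By hypothesis, $\sigma^{T+1}$ then avoids all actions with negative regret. Hence $\sigma^{T+1}\cdot R^{T+1}=\sigma^{T+1}\cdot R^T\ge0$, so $\max_bR^{T+1}(b)\ge0$. The claim follows by induction. ∎

**Proof of Theorems 1–3.** Condition (C1) is assumed in Theorem 1 and follows from Lemma 2 for CFR. Lemma 2 gives (C2) in all cases. Condition (C3) concerns only Theorem 2, where the lower limit at $I_\ell$ is at least $\gamma_\ell\delta_\ell$. By Theorem 4, the dominated action or strategy $d$ is blocked. This is part (i) of Theorems 2 and 3, and it does not need (C2) when $m=1$.

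By (2), $y^T(d)=o(T)$, and $y^T(d)$ is bounded when $e^T=0$. If $\operatorname{supp}(\tau)\subseteq\operatorname{supp}(\sigma_i^t)$, then $\sigma^t$ plays $\tau$. This proves Theorem 1 and both parts (ii), with bounded counts for a fixed default.

For (iii), the normalizer $\sum_bc^T(J,b)$ equals the value of $c^T$ at player $i$'s move preceding $J$, or $T$ if there is no such move. The product of the average probabilities along $i$'s moves therefore telescopes:

$$
\pi_i^{\bar\sigma^T}(I)\,\bar\sigma^T(I,a)=\frac{c^T(I,a)}T\le\frac{y^T(a)}T\longrightarrow0.
$$

If a normalizer along the way vanishes, both sides of the equality are zero. ∎

### A.3. The counterexample

**Proof of Proposition 1.** The three players have actions $\{\mathsf A,\mathsf B,\mathsf C\}$, $\{\mathsf a,\mathsf b\}$, and $\{\mathsf X,\mathsf Y,\mathsf Z\}$. Against $\mathsf X$ or $\mathsf Y$, player 1 receives

$$
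\begin{array}{c|cc}
&\mathsf a&\mathsf b\\\hline
\mathsf A&3&0\\
\mathsf B&0&3\\
\mathsf C&1&1
\end{array}
$$

and against $\mathsf Z$ these payoffs are multiplied by $-2$. Player 2 always receives $0$. Player 3 receives $0$ from $\mathsf X$ and $-2$ from $\mathsf Z$. From $\mathsf Y$, player 3 receives $3$ against $\mathsf C$ and $-1$ otherwise. Then $\mathsf Z,\mathsf C,\mathsf Y$ is an elimination sequence, with dominating strategies $\mathsf X$, $\frac12\mathsf A+\frac12\mathsf B$, and $\mathsf X$.

After a uniform first iteration, players 1 and 2 have zero regrets, and player 3 has regrets $\frac19(5,8,-13)$. As shown in the proof of Lemma 2(b), player 3 has a positive regret from then on. The action $\mathsf Z$ is always worst, so its regret stays negative and it is never played again.

From the second iteration onward, let players 1 and 2 repeat the cycle $(\mathsf A,\mathsf a),(\mathsf B,\mathsf b),(\mathsf C,\mathsf a)$. Measured from the start of a cycle, the changes in player 1's regret vector after one, two, and three steps are

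$$
(0,-3,-2),\qquad(-3,-3,-4),\qquad(-1,-4,-4).
$$

Neither player ever has a positive regret, so these choices are valid defaults and the sequence is a run of CFR.

Each cycle increases $R_3^T(\mathsf Y)-R_3^T(\mathsf X)$ by $-1-1+3=1$. For all large $T$, the action $\mathsf Y$ therefore has player 3's largest regret, which is positive. ∎
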